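# Optimal Isotropy of Finite Difference Potts Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how isotropic the jump penalty of the Potts model can be made by nonnegative weights on finite differences of range at most $R$ in the maximum norm. In the plane, the weights of Storath and Weinmann attain the elementary lower bound $\sec(\frac12\arctan\frac1R)$ for the anisotropy. Our main result is that exactly this value is also the optimum for volume data, for all sufficiently large $R$. The construction uses $O(R^{8/5}\sqrt{\log R})$ directions, which is optimal up to the logarithmic factor. In three dimensions, weights attaining this value must vanish on the coordinate directions, and for $R=1$ no such weights exist. We also prove a lower bound which shows that high dimensions behave differently. For $R\ge2$ and dimension $d\ge R^2$, the least anisotropy exceeds one by an amount of exact order $(\log R)/R^2$.

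**Key words.** Potts model, finite differences, anisotropy, neighborhood system, surface area estimation, zonotope

**AMS subject classifications.** 94A08, 68U10, 65D18, 52A27

## 1. Introduction.

The Potts model partitions an image $f$ by minimizing $\gamma\|\nabla u\|_0+\|u-f\|_2^2$ over piecewise constant functions $u$. The first term stands for the length of the jump set of $u$, or for its area in the case of volume data. On the grid $\mathbb Z^d$, it is commonly replaced by

$$\sum_{p}\sum_{a\in\mathcal N}\omega_a\,[u_p\ne u_{p+a}],\tag{1.1}$$

where $\mathcal N\subset\mathbb Z^d$ is a finite neighborhood system and $\omega_a\ge0$. The system has *range* at most $R$ if $|a|_\infty\le R$ for all $a\in\mathcal N$. Throughout, $R$ is a positive integer and $|\cdot|$ is the Euclidean norm.

Per unit area, the penalty (1.1) charges a flat interface with unit normal $\nu$ the amount

$$\varphi(\nu)=\sum_{a\in\mathcal N}\omega_a\,|a\cdot\nu|.\tag{1.2}$$

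If the vectors of positive weight generate $\mathbb Z^d$, then $\varphi$ is also the density of the $\Gamma$-limit for two-valued images; see [9, Theorem 1.1], where the result is attributed to Gelli. Parallel vectors can be merged without changing $\varphi$, so we count only directions.

Since $\varphi$ is not constant on the sphere, some orientations are cheaper than others. This effect is measured by the *anisotropy*

$$\max_{|\nu|=1}\varphi(\nu)\Big/\min_{|\nu|=1}\varphi(\nu).$$

We denote by $A_d(R)$ its minimum over all nonnegative weights of range at most $R$ in dimension $d$.

Storath and Weinmann [13, section 3.1] obtain the values $1.08$ and $1.03$ in the plane for $R=1$ and $R=2$. They also describe a general scheme for larger neighborhoods. We ask how far the anisotropy can be reduced at a given range, and how many directions this requires. The second question matters for their splitting method, which keeps a copy of the image for each direction and a multiplier for each pair of directions.

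**1.1. Known choices of weights.** Chambolle [5] added diagonal differences to reduce the anisotropy. The weights of [13] are *calibrated*: a straight jump along any vector of $\mathcal N$ is charged its Euclidean length. A version for the 26-neighborhood in three dimensions appears in [12]. Boykov and Kolmogorov [3] derive weights from the Cauchy–Crofton formula, and Daněk and Matula [8] refine them using Voronoi cells on the sphere. The Cauchy–Crofton weights become isotropic as the neighborhood grows, but they come with no optimality statement.

Exact isotropy is impossible at finite range. This remains true for submodular interactions of higher order [6], for periodic nonnegative weights [7], and for surface area estimators based on local configuration counts [14]. Ziegel and Kiderlen [16] found the best such estimator for $2\times2\times2$ windows; its worst-case error is slightly below $4\%$. We are not aware of an exact optimum for large windows in three dimensions.

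The function (1.2) is the support function of a zonotope, that is, of a sum of segments. Bourgain, Lindenstrauss, and Milman [2] proved that if a sum of $n$ segments lies between the unit ball of $\mathbb R^d$ and its $(1+\varepsilon)$-multiple, then

$$n\ge c_d\,\varepsilon^{-2(d-1)/(d+2)}.\tag{1.3}$$

This order is attained when the directions are unrestricted [1, 10, 11]. Approximation with prescribed directions is studied in [4]. Our directions are restricted arithmetically. In particular, apart from the directions in a coordinate plane, they avoid a band of width about $1/R$ around that plane.

**1.2. Our contribution.** Put $\alpha_R=\arctan(1/R)$. A short argument shows that $A_d(R)\ge\sec(\alpha_R/2)$, and that the calibrated weights attain this bound for $d=2$. We claim no novelty for this elementary observation.

The bound uses only three coplanar normals, so one might expect the optimum in three dimensions to be larger. For $R=1$ it is. Our main result is that

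$$A_3(R)=\sec(\alpha_R/2)=1+\frac1{8R^2}+O(R^{-4})\qquad\text{for all sufficiently large }R.\tag{1.4}$$

The first equality is exact. Our weights use $O(R^{8/5}\sqrt{\log R})$ directions, whereas the full neighborhood has order $R^3$ directions. By (1.3), order $R^{8/5}$ is necessary. The proof does not provide an explicit threshold for $R$.

The lower bound also holds for the response of an arbitrary local penalty to digitized planes. Hence, for large $R$, neither signed weights nor interactions of higher order in a window of $(R+1)^3$ voxels measure planes more isotropically than our pair weights. We further show that weights attaining (1.4) must vanish on the coordinate directions. This excludes every choice that gives the nearest neighbors a positive weight.

Finally, we prove that $A_d(R)-1$ has exact order $(\log R)/R^2$ when $R\ge2$ and $d\ge R^2$. Thus (1.4) does not extend uniformly to all dimensions, even up to a constant factor in the error.

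**1.3. Organization of the paper.** Section 2 contains the elementary lower bound and the planar case. The optimal weights for volume data are constructed in section 3. High dimensions are treated in section 4. An inequality needed in section 3 is proved in Appendix A.

## 2. A lower bound and the planar case.

We first consider penalties more general than (1.1). Let $G$ be a real function on the subsets of the window $\{0,\dots,R\}^d$ which vanishes on the empty set and on the full window. Sum $G$ over all positions of the window on a digitized half-space. Averaged over the offset of the half-space, the cost per unit area is

$$\varphi(\nu)=\int_{\mathbb R}G(\{p:p\cdot\nu>t\})\,dt;\tag{2.1}$$

compare [6, 16]. Every function (1.2) of range at most $R$ has this form.

If $a\in\mathbb Z^d$ and $|a|_\infty\le R$, then $a_d$ and $a_1+Ra_d$ never have strictly opposite signs. So the numbers $p\cdot\nu$ keep their order as $\nu$ runs through the cone spanned by $e_d$ and $\bar\nu=(e_1+Re_d)/\sqrt{R^2+1}$. Consequently, $\varphi$ is linear on this cone, whose opening angle is $\alpha_R$. At its unit bisector $\nu^*$ we obtain

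$$\varphi(\nu^*)=\frac{\varphi(e_d)+\varphi(\bar\nu)}{2\cos(\alpha_R/2)}.\tag{2.2}$$

Now let $d=2$. Take at least two pairwise nonparallel vectors $a_j$, ordered by direction modulo $\pi$, and let $\delta_j$ be the angle from the line of $a_j$ to the next line. Consider the polygon circumscribed about the unit disk with two sides parallel to each $a_j$. These sides have length $\tan(\delta_{j-1}/2)+\tan(\delta_j/2)$. The support function of the polygon is therefore (1.2) with the positive weights

$$\omega_{a_j}=\frac{\tan(\delta_{j-1}/2)+\tan(\delta_j/2)}{2|a_j|}.\tag{2.3}$$

It equals one at the unit normals of the $a_j$, which is the calibration condition of [13]. That condition determines the piecewise linear function $\varphi$, and the kinks of $\varphi$ determine the weights. So (2.3) are the weights of [13].

Between consecutive unit normals, $\varphi$ is at least one and attains its maximum $\sec(\delta_j/2)$ at the bisector. If the system contains the directions of all $a$ with $|a|_\infty=R$, then $\delta_j\le\alpha_R$ for all $j$. We have shown the following.

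**Theorem 1.** *Let $d\ge2$. Every function (2.1) that is positive on the unit sphere has anisotropy at least $\sec(\alpha_R/2)$. For $d=2$, the calibrated weights on all directions of range at most $R$ attain this value.*

## 3. Optimal weights for volume data.

We begin with radial weights, which turn out to be accurate enough except for normals within $O(1/R)$ of a coordinate axis. These normals are governed by the vectors near the coordinate planes, whose weights we then redesign.

In this section, $\nu\in\mathbb R^3$ is a unit vector unless stated otherwise, and $\nu^{(i)}\in\mathbb R^2$ is $\nu$ with its $i$th coordinate deleted. Asymptotic notation refers to $R\to\infty$ and is uniform in $\nu$. The random vector $\theta$ is uniformly distributed on the unit circle. We put

$$\tau=\tan(\alpha_R/2)=\sqrt{R^2+1}-R=\frac1{2R}+O(R^{-3}).$$

Our goal is $1\le\varphi\le\sqrt{1+\tau^2}$ on the unit sphere.

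**3.1. Radial weights.** Fix a smooth radial function $w\ge0$ on $\mathbb R^3$, supported in $0.999\le|x|\le1$, with $\int w(x)|x_3|\,dx=1$. Let $W(y)=w(y,0)$ for $y\in\mathbb R^2$. Polar coordinates give

$$\int W(y)|y|^2\,dy=1,\qquad \sigma:=\int W(y)\,dy<1.003.\tag{3.1}$$

We consider

$$\Phi(\nu)=R^{-4}\sum_{a\in\mathbb Z^3}w(a/R)\,|a\cdot\nu|.$$

Its error is described by the periodic function

$$\beta(s)=\{s\}(1-\{s\})-\frac16=-\sum_{n\ge1}\frac{\cos2\pi ns}{\pi^2n^2},$$

where $\{s\}$ is the fractional part of $s$.

**Lemma 2.** *Every sequence of unit vectors $\nu_R$ with $R\to\infty$ has a subsequence along which one of the following holds.*

(a) *For some $i$ and some $x\in\mathbb R^2$, we have $R\nu_R^{(i)}\to x$ and*
$$R^2(\Phi(\nu_R)-1)\to\int W(y)\,\beta(y\cdot x)\,dy.$$

(b) *We have $R|\nu_R^{(i)}|\to\infty$ for all $i$, and $R^2(\Phi(\nu_R)-1)$ converges to a number in $[-0.084,\,0.035]$.*

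*Proof.* Let $f_\nu(x)=w(x)|x\cdot\nu|$. Write a frequency as $\xi=s\nu+\eta$ with $\eta\perp\nu$, and put

$$v(t,\eta)=\int_{\nu^\perp}w(y+t\nu)e^{-2\pi i\eta\cdot y}\,dy.$$

This function is smooth and compactly supported in $t$. Together with its $t$-derivatives, it decays rapidly in $\eta$, uniformly in $\nu$. Two integrations by parts give

$$-4\pi^2s^2\hat f_\nu(\xi)=2v(0,\eta)+\int\big(2\operatorname{sgn}(t)v_t+|t|v_{tt}\big)e^{-2\pi ist}\,dt.\tag{3.2}$$

The last integral is $O((1+|s|)^{-1}(1+|\eta|)^{-5})$. It follows that

$$|\hat f_\nu(\xi)|\le C(1+|s|)^{-2}(1+|\eta|)^{-5}\le C|\xi|^{-2}(1+|\eta|)^{-3}.$$

For $k\in\mathbb Z^3\setminus\{0\}$, let $d_k=\operatorname{dist}(k,\mathbb R\nu)$. Poisson summation yields

$$R^2(\Phi(\nu)-1)=\sum_{k\ne0}R^2\hat f_\nu(Rk),\qquad R^2|\hat f_\nu(Rk)|\le \frac{C}{|k|^2(1+Rd_k)^3}.$$

The sum of $(1+d_k)^{-3}$ over $|k|\le L$ is $O(L)$. By dyadic summation, the terms with $|k|>L$ contribute $O(1/L)$, uniformly in $R$ and $\nu$. This justifies the use of the Poisson formula and allows us to take limits termwise.

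If $Rd_k\to\infty$ for every $k$, then (b) holds with limit zero. Otherwise, along a subsequence, $Rd_q\to r<\infty$ for some primitive vector $q$. Then $Rd_k\to\infty$ for all $k\notin\mathbb Zq$. By (3.2), the limit is

$$-\frac1{\pi^2|q|^2}\sum_{n\ge1}\frac1{n^2}\int W(y)\cos(2\pi nry_1)\,dy.$$

For $|q|=1$, this gives (a) along a further subsequence.

Let $|q|^2\ge2$. Each integral equals $\int W(y)J_0(2\pi nr|y|)\,dy$, and the Bessel function $J_0$ takes values in $[-0.41,1]$. The limit therefore lies in $[-\sigma/12,\,0.41\sigma/12]$, which gives (b). ∎

The interval in (b) has length less than $1/8$. At the coordinate axes, however, the limit is $-\sigma/6\le-1/6$. So the radial weights do not attain the bound of Theorem 1.

**3.2. Redistribution near the coordinate planes.** Let $K\ge2$ be an integer, independent of $R$, to be chosen below. The slab $|a_i|\le K$ contributes to $\Phi(\nu)$ the amount

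$$R^{-2}F_0(R\nu^{(i)},\nu_i)+O(R^{-3}),\qquad F_0(x,z)=\sum_{|j|\le K}\int W(y)\,|y\cdot x+jz|\,dy.\tag{3.3}$$

To see this, use $w(y,j/R)=W(y)+O(R^{-2})$ and apply the midpoint rule with mesh $1/R$ to $W(y)|y\cdot\nu^{(i)}+j\nu_i/R|$. The rule has error $O(R^{-3})$ on each of the $O(R)$ cells that meet the kink, and error $O(R^{-4})$ on each other cell. Its total error $O(R^{-2})$ enters with the factor $R^{-1}$.

We modify $F_0$ in two steps. First we spread out the integer heights $j$. The number $s_0=K+\frac12-\frac1{2\sqrt3}$ is a zero of $\beta$. Let $\lambda$ be Lebesgue measure on $[-s_0,s_0]$, plus an atom of mass $\frac1{2\sqrt3}$ at each endpoint. Its total mass is $2K+1$, and

$$\sum_{|j|\le K}|s+j|-\int|s+t|\,d\lambda(t)=\beta(s)\,[\,|s|\le s_0\,].\tag{3.4}$$

Indeed, both sides are continuous, vanish for $|s|\ge s_0$, and have the same distributional second derivative in between. In polar coordinates for $y$, we can write

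$$F_1(x,z):=\iint W(y)\,|y\cdot x+tz|\,dy\,d\lambda(t)=\int\mathbb E|\theta\cdot x+tz|\,dm(t).$$

Here $m$ is a finite even measure on $[-2K,2K]$. By (3.1), it agrees with Lebesgue measure on $(-s_0,s_0)$.

Second, we remove the small heights, which lattice vectors of range $R$ cannot represent. Put $T=17\pi/40$ and

$$F_2(x,z)=\frac{|x|}2+\frac{3\pi}5\,\mathbb E\big|\theta\cdot x+|\theta|_\infty z\big|+\int_{|t|>T}\mathbb E|\theta\cdot x+tz|\,dm(t).\tag{3.5}$$

At $z=0$, the first two terms add up to $1.7|x|$. So does the part $|t|\le T$ of $F_1$, which they replace. Hence $F_2(x,0)=F_0(x,0)$. The symmetry $\theta\mapsto-\theta$ gives

$$\mathbb E|\theta\cdot x+tz|-\mathbb E|\theta\cdot x|=\mathbb E(|tz|-|\theta\cdot x|)_+,$$

both for constant $t$ and for $t=|\theta|_\infty$. All heights in $F_0$ and $F_2$ are bounded, so

$$F_2(x,z)-F_0(x,z)\to0\quad\text{as }|x|\to\infty,\text{ uniformly in }|z|\le1.\tag{3.6}$$

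To describe the effect near an axis, we define

$$P(x)=\pi\,\mathbb E\max\{|\theta\cdot x|,|\theta|_\infty\},\qquad \ell=T^2-\frac{6\sqrt2}5=0.08564\ldots,$$

$$\Lambda(x)=\ell+\frac{|x|}2+\frac35P(x)-\int_{-T}^T\mathbb E|\theta\cdot x+t|\,dt.$$

By (3.4) and (3.5),

$$\int W(y)\beta(y\cdot x)\,dy+F_2(x,1)-F_0(x,1)=\Lambda(x)-\ell+D_K(x),\tag{3.7}$$

where $D_K(x)=\int_{|y\cdot x|>s_0}W(y)\beta(y\cdot x)\,dy$.

**Lemma 3.** *The function $\Lambda$ vanishes at $0,\pm e_1,\pm e_2$ and is positive elsewhere. It satisfies $\Lambda(x)\le0.122$ for $|x|_1\ge1$, and $\Lambda(x)\to\ell$ as $|x|\to\infty$.*

We defer the proof to Appendix A.

The term $D_K(x)$ vanishes for $|x|\le K$. The marginals of $W$ are smooth and $\beta$ has a bounded primitive. Integration by parts therefore gives $|D_K(x)|\le C/|x|$, with $C$ independent of $K$. We now fix $K$ so large that

$$0<\Lambda(x)+D_K(x)<\tfrac18\qquad\text{for }|x|\ge K.\tag{3.8}$$

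From here on, constants may depend on $K$.

**3.3. Realization on the lattice.** We replace each of the three slabs by lattice vectors that reproduce $F_2$. The resulting system has three parts.

*The bulk.* Start from the weights of $\Phi$ and delete all vectors with $|a_i|\le K$ for some $i$. Subtracting the three slabs separately would remove twice the $(2K+1)^2$ lattice lines along each coordinate axis. To compensate, multiply the weight of $a$ by $1-(2K+1)^2/(4K)^2>0$ whenever two of its coordinates have modulus in $(K,3K]$.

This affects $(4K)^2$ lines along each axis. Any two lattice lines parallel to an axis and at bounded distance from it contribute the same amount to $\Phi$, up to $O(R^{-3})$. So the bulk contributes

$$\Phi(\nu)-R^{-2}\sum_iF_0(R\nu^{(i)},\nu_i)+O(R^{-3}).$$

*The rings.* We describe the case $i=3$. The last two terms of $R^{-2}F_2(R\nu^{(3)},\nu_3)$ are mixtures of the functions

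$$R^{-2}|t|\;|(X,1)\cdot\nu|,\qquad X=R\theta/t\in[-R,R]^2.$$

For $t=|\theta|_\infty$, the point $X$ runs over the boundary of the square; we call this the *square ring*. For constant $t$ with $T<|t|\le2K$, it runs over a *circular ring*.

Round each coordinate of $X$ at random to one of its two neighbors in $\mathbb Z\setminus\{0\}$, preserving the mean. Nonzero integers stay fixed. Taking expectations gives nonnegative weights on lattice vectors of range at most $R$.

Rounding moves $X$ by less than $3$. It changes the expectation of $|(X,1)\cdot\nu|$ by at most $3$, and only if the sign of $(X,1)\cdot\nu$ can change. On a circular ring, this confines $X$ to a strip of width $6$, an event of probability $O(R^{-1/2})$. On a side of the square ring only one coordinate moves, and the probability is $O(R^{-1})$. The total rounding error is thus $o(R^{-2})$.

*The planes.* Apply (2.3) to the directions of the planar vectors with $|a|_\infty=R$ and $a_1a_2\ne0$. The largest gaps are $2\alpha_R$, and they are centered at the axes. Let $\psi$ be the resulting function multiplied by $\cos\alpha_R$. Then

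$$\cos\alpha_R\,|x|\le\psi(x)\le|x|,\qquad\psi(e_1)=\psi(e_2)=1,\qquad\psi(x)\ge|x_1|.\tag{3.9}$$

The last inequality follows from convexity and reflection symmetry. The function $\tau\psi(\nu^{(i)})$ reproduces the first term of $R^{-2}F_2(R\nu^{(i)},\nu_i)$ up to $O(R^{-3})$.

Let $H$ be the function (1.2) formed by the bulk and the rounded rings for $i=1,2,3$. It is invariant under signed permutations of the coordinates, and none of its vectors has a zero coordinate. We have shown that

$$H(\nu)+\tau\sum_i\psi(\nu^{(i)})=\Phi(\nu)+R^{-2}\sum_i(F_2-F_0)(R\nu^{(i)},\nu_i)+o(R^{-2}).\tag{3.10}$$

**3.4. Reducing the number of directions.** The planes and the square rings use $O(R)$ directions, and we keep them. We thin out the remaining vectors by the sampling method of Bourgain and Lindenstrauss [1].

Place the mass $\omega_a|a|$ at $a/|a|$ for each vector of the bulk and the circular rings. Let $h=R^{-4/5}(\log R)^{-1/4}$. Projecting a grid from the surface of a cube divides the sphere into $O(h^{-2})$ connected cells of diameter $O(h)$. Each great circle meets $O(h^{-1})$ cells.

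Since $h\ge1/R$ for large $R$, every cell has mass $O(h^2)$. Indeed, the bulk supplies it with $O(R^3h^2)$ points of mass $O(R^{-3})$. The rings have total mass $O(1/R)$. Only a fraction $O(h)$ of this falls into the cell, because rounding moves directions by $O(1/R)$.

In each cell, consider the nonnegative reweightings that preserve the mass and the three first moments. They form a polytope whose vertices have at most four nonzero entries. Choose a random vertex whose expectation is the original weighting, independently for each cell.

For fixed $\nu$, a cell that misses $\nu^\perp$ causes no error. Each other cell causes an error of mean zero and size $O(h^3)$. We apply Hoeffding's inequality and a union bound over an $h^3$-net of the sphere. Since the error is Lipschitz in $\nu$ with constant $O(1)$, some choice has uniform error

$$O\big(h^{5/2}\sqrt{\log(1/h)}\big)=O\big(R^{-2}(\log R)^{-1/8}\big).$$

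We average this choice over the 48 signed permutations and again call the resulting function $H$. It retains all properties stated in section 3.3, including (3.10), and it uses $O(R^{8/5}\sqrt{\log R})$ directions.

**3.5. Exact optimality.** Lemma 2, (3.7), and (3.10) give $H(e_3)+2\tau=1-(\ell+o(1))R^{-2}$. Our final weights are defined by

$$\varphi(\nu)=\kappa H(\nu)+\tau\sum_i\psi(\nu^{(i)}),\qquad\kappa=\frac{1-2\tau}{H(e_3)}=1+\frac{\ell+o(1)}{R^2}.\tag{3.11}$$

This normalization makes $\varphi(e_3)=1$. The vectors of the planar parts already generate $\mathbb Z^3$.

**Theorem 4.** *There is an $R_0$ such that, for all $R\ge R_0$, the function (3.11) satisfies $1\le\varphi\le\sec(\alpha_R/2)$ on the unit sphere. In particular,*

$$A_3(R)=\sec\Big(\frac12\arctan\frac1R\Big)\qquad\text{for }R\ge R_0.$$

*This value is attained with $O(R^{8/5}\sqrt{\log R})$ directions. Any nonnegative weights attaining it use at least $cR^{8/5}$ directions, where $c>0$ is an absolute constant.*

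*Proof.* In view of Theorem 1, section 3.4, and (1.3), only the first assertion needs proof. Suppose that it fails at unit vectors $\nu_R$ for a sequence $R\to\infty$. We pass to a subsequence as in Lemma 2, along which the same one of the two inequalities fails.

Since $H=1+O(1/R)$, the factor $\kappa$ adds $(\ell+o(1))R^{-2}$ to (3.10). In case (b), it follows from (3.6) that $R^2(\varphi(\nu_R)-1)$ has a limit in

$$[\ell-0.084,\ \ell+0.035]\subset(0,\tfrac18).$$

This is a contradiction, because $R^2(\sec(\alpha_R/2)-1)\to\frac18$.

So we are in case (a). By symmetry, we may assume that $\nu_R$ is a positive multiple of $(x_R/R,1)$, with $x_R\to x$. By (3.6) and (3.7),

$$R^2(\varphi(\nu_R)-1)\to\Lambda(x)+D_K(x).\tag{3.12}$$

Where this limit is inconclusive, we use an exact formula. The function $\varphi$ is even in its last argument, and its only vectors with $a_3=0$ are those of $\tau\psi(\nu^{(3)})$. Hence, for all $y\in\mathbb R^2$,

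$$\varphi(y/R,1)=1+\frac\tau R\psi(y)+\sum_{a_3\ne0}\omega_a\Big(\frac{|a^{(3)}\cdot y|}R-|a_3|\Big)_+.\tag{3.13}$$

Suppose first that the upper bound fails. Then the limit (3.12) is at least $1/8$, so $|x|_1<1$ by Lemma 3 and (3.8). For large $R$, the sum in (3.13) therefore vanishes at $y=x_R$. The Cauchy–Schwarz inequality gives

$$\varphi(x_R/R,1)\le1+\tau|x_R|/R\le\sqrt{1+\tau^2}\,\sqrt{1+|x_R|^2/R^2},$$

a contradiction.

Suppose now that the lower bound fails. Then the limit (3.12) is at most zero. Up to symmetry, $x=0$ or $x=e_1$. If $x=0$, then (3.9) and (3.13) give, for large $R$,

$$\varphi(x_R/R,1)\ge1+\frac{\tau\cos\alpha_R}R|x_R|\ge1+\frac{|x_R|^2}{2R^2}\ge\sqrt{1+|x_R|^2/R^2},$$

again a contradiction.

It remains to treat $x_R=e_1+z$ with $z=z_R\to0$. In the sum in (3.13), we keep only the square ring for $i=3$. We undo its rounding by Jensen's inequality and use $\kappa\ge1$. We then retain only the arcs on which $|\theta|_\infty=|\theta_1|$. With (3.9), this yields

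$$R^2\big(\varphi(x_R/R,1)-1\big)\ge R\tau(1+z_1)+\frac35I(z),\qquad I(z)=\int_{-\pi/4}^{\pi/4}(z_1\cos s+z_2\sin s)_+\,ds.$$

On the other hand, concavity of the square root gives

$$R^2\Big(\sqrt{1+|x_R|^2/R^2}-1\Big)\le R\tau+\cos\alpha_R\,\big(z_1+\tfrac12|z|^2\big).$$

Since $R\tau-\cos\alpha_R\to-\frac12$, the first left-hand side exceeds the second by at least

$$\tfrac35I(z)-\tfrac12z_1-o(1)|z|.$$

The function $\frac35I(z)-\frac12z_1$ is continuous and positively homogeneous. It is positive for $z\ne0$: for $z_1>0$ because $I(z)\ge\sqrt2z_1$, for $z_1<0$ because $I\ge0$, and for $z_1=0$ because then $I(z)>0$. It is therefore at least a positive constant times $|z|$. Thus $\varphi(\nu_R)\ge1$ for large $R$, which is the final contradiction. ∎

Our construction omits the nearest neighbors and needs a restriction on $R$. Neither feature can be avoided.

**Proposition 5.** *In dimension three, nonnegative weights of range at most $R$ with anisotropy $\sec(\alpha_R/2)$ vanish on all vectors parallel to a coordinate axis. For $R=1$, there are no weights with this anisotropy.*

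*Proof.* Merge parallel vectors and normalize the minimum of $\varphi$ on the sphere to one. By (2.2), $\varphi(e_3)=\varphi(\bar\nu)=1$, and $\varphi$ attains its maximum on the sphere at $\nu^*$. Since $\nu^*\perp e_2$, convexity gives

$$\varphi(\nu^*)+\omega_{e_2}|t|\le\tfrac12\big(\varphi(\nu^*+te_2)+\varphi(\nu^*-te_2)\big)\le\varphi(\nu^*)\sqrt{1+t^2}.$$

Letting $t\to0$ shows that $\omega_{e_2}=0$. The other axes are treated in the same way.

For $R=1$, average the weights over the signed permutations. Let $\omega$ be the weight of the six face diagonals and $\omega'$ that of the four space diagonals. Then $\varphi(1,0,0)=4\omega+4\omega'=1$ and $\varphi(1,1,0)=6\omega+4\omega'=\sqrt2$. It follows that

$$\varphi(2,1,1)=10\omega+8\omega'=1+\sqrt2<\sqrt6,$$

which contradicts the normalization. ∎

## 4. A lower bound in high dimensions.

In high dimensions, a second obstruction appears. Near-isotropy forces the coordinates of most vectors to be distributed almost like a Gaussian sample. To leave room for the Gaussian tails, their typical size must be $O(R/\sqrt{\log R})$. This shortens the effective range by a factor of order $\sqrt{\log R}$.

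**Theorem 6.** *There are absolute constants $c,C>0$ such that, for $R\ge2$ and $d\ge R^2$,*

$$c\,\frac{\log R}{R^2}\le A_d(R)-1\le C\,\frac{\log R}{R^2}.$$

*The upper bound holds for all $d\ge2$.*

*Proof.* All constants in this proof are absolute. For the lower bound, suppose that $|\nu|\le\varphi(\nu)\le(1+\varepsilon)|\nu|$ on $\mathbb R^d$. Theorem 1 implies $1/d\le R^{-2}=O(\varepsilon)$.

Let $\xi,\xi'$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$, and let $g,g'$ be centered Gaussian vectors with covariance $d^{-1}\mathrm{Id}$, all independent. Let $V$ be one of $\xi-\xi'$, $g-g'$, and $\xi+rg$ with $|r|\le1$. Then $|V|^2$ has a mean $M\in[1,2]$ and variance $O(1/d)$. The inequality $|\sqrt u-(1+u)/2|\le(u-1)^2/2$, applied to $u=|V|^2/M$, gives

$$\mathbb E\varphi(V)=\sqrt M+O(\varepsilon).\tag{4.1}$$

For $a\ne0$, put $s_a=|a|/\sqrt d$, $\mu_a=\omega_as_a$, and $Y_a=a\cdot\xi/s_a$. The variable $a\cdot g/s_a$ has the law of a standard normal variable $Z$, which we take independent of $Y_a$. Let $N_a$ and $N$ be the distribution functions of $Y_a$ and $Z$. With primes denoting independent copies, the energy distance identity [15] reads

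$$2\mathbb E|Y_a-Z|-\mathbb E|Y_a-Y_a'|-\mathbb E|Z-Z'|=2\int(N_a-N)^2\,dt.$$

Multiplying by $\mu_a$, summing, and using (4.1), we get $\sum_a\mu_a\int(N_a-N)^2\,dt=O(\varepsilon)$.

Let $L=\frac12\sqrt{\log R}$, and call $a$ *long* if $s_a\ge R/L$. In that case $|Y_a|\le L$, so

$$\int(N_a-N)^2\,dt\ge(1-N(L+1))^2\ge\frac{e^{-(L+2)^2}}{2\pi}\ge cR^{-1/2}.$$

Therefore

$$\sum_{a\text{ long}}\mu_a=O(\varepsilon\sqrt R).\tag{4.2}$$

If $a$ is not long, then every value of $Y_a$ is either zero or at least $\rho:=L/R$ in modulus.

Define $k_r(y)=\mathbb E|y+rZ|-|y|=rk_1(y/r)$ for $r>0$. Then $0\le k_r\le r$, and (4.1) gives

$$S(r):=\sum_a\mu_a\,\mathbb Ek_r(Y_a)=\sqrt{1+r^2}-1+O(\varepsilon),\qquad0<r\le1.\tag{4.3}$$

For $u\ge0$, the function

$$e^{u^2/2}k_1(u)=\sqrt{2/\pi}\int_0^\infty te^{-ut-t^2/2}\,dt$$

is decreasing. Hence $k_{\rho/4}(y)\le\frac14e^{-15/2}k_\rho(y)\le10^{-3}k_\rho(y)$ for $|y|\ge\rho$.

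Consider $S(\rho/4)-2S(\rho/8)$. By (4.3), it is at least $\rho^2/128-O(\varepsilon)$. The values $Y_a=0$ contribute nothing to this difference. The long vectors contribute at most $O(\rho\varepsilon\sqrt R)=O(\varepsilon)$, by (4.2). All other contributions add up to at most $10^{-3}S(\rho)$. Thus

$$\rho^2/128\le10^{-3}\rho^2/2+O(\varepsilon),$$

which proves the lower bound.

For the upper bound, let $X\in\mathbb R^d$ have independent centered normal coordinates of variance $s^2=R^2/(32\log R)$. Round them independently to adjacent integers, preserving the conditional means, and call the result $Y$. Clip the coordinates of $Y$ to $[-R,R]$ to obtain a random vector $a$. Its distribution defines the weights, so $\varphi(\nu)=\mathbb E|a\cdot\nu|$.

Let $|\nu|=1$. Given $X$, the variable $\Delta=(Y-X)\cdot\nu$ has mean zero. By Hoeffding's inequality, its modulus exceeds $t$ with probability at most $2e^{-2t^2}$. Consequently,

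$$0\le\mathbb E|Y\cdot\nu|-\mathbb E|X\cdot\nu|\le2\mathbb E(|\Delta|-|X\cdot\nu|)_+\le C\,\mathbb Ee^{-2(X\cdot\nu)^2}\le C/s.$$

The coordinates of $Y-a$ are independent, symmetric, and identically distributed. Hence

$$\mathbb E|(Y-a)\cdot\nu|\le\big(\mathbb E(|X_1|-R/2)_+^2\big)^{1/2}\le Cs\,e^{-R^2/(16s^2)}=Cs/R^2.$$

We conclude that $\varphi(\nu)=s\sqrt{2/\pi}\,(1+O(R^{-2}\log R))$. This proves the bound when $R$ exceeds an absolute constant. For the remaining $R$, equal weights on $\{-1,1\}^d$ have bounded anisotropy by Khintchine's inequality. ∎

## 5. Conclusion.

Among nonnegative weights of a given range, the calibrated weights of [13] are optimal in the plane. For all sufficiently large ranges, we have attained exactly the same anisotropy for volume data, with a nearly minimal number of directions. Such weights necessarily omit the nearest neighbors. In dimensions $d\ge R^2$, the least error is larger by a factor of order $\log R$.

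Two questions remain open. The first is the smallest admissible $R_0$ in Theorem 4; we know only that $R_0\ge2$. The second is for which fixed dimensions $d\ge4$ the identity $A_d(R)=\sec(\alpha_R/2)$ holds for large $R$.

## Appendix A. Proof of Lemma 3.

Write $r=|x|$ and $c=1/\sqrt2$. By symmetry, we may assume $0\le x_2\le x_1$.

*Bounds for $P$.* By Cauchy's perimeter formula, $P(x)$ is half the perimeter of the convex hull of $\pm e_1,\pm e_2,\pm x$. Hence $P\ge2\sqrt2$, with equality exactly for $|x|_1\le1$. For $|x|_1\ge1$,

$$P(x)=\begin{cases}|x-e_2|+|x+e_2|&\text{if }x_1-x_2\ge1,\\ \sqrt2+|x-e_1|+|x-e_2|&\text{if }x_1-x_2\le1.\end{cases}$$

Put $P_1(r)=2\sqrt{r^2+1}$ and $P_2(r)=\sqrt2+2\sqrt{(r-c)^2+\frac12}$. We claim that

$$\begin{aligned}
P(x)&\le\max\{P_1(r),P_2(r)\}&&\text{for }|x|_1\ge1,\\
P(x)&\ge\sqrt2\,(r+1)&&\text{for }r>1,\\
P(x)&\ge P_2(r)&&\text{for }r\ge\sqrt2.
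\end{aligned}\tag{A.1}$$

The case $|x|_1=1$ is immediate, so let $|x|_1>1$.

If $x_1-x_2\ge1$, then $P=\sqrt{r^2+1-2x_2}+\sqrt{r^2+1+2x_2}$. For fixed $r$, this decreases in $x_2$. So $P\le P_1(r)$, and rotating $x$ toward the diagonal reduces the lower bounds to the second case.

If $x_1-x_2\le1$, consider the ellipse through $x$ with foci $e_1,e_2$. Its semiaxes satisfy $A^2=B^2+\frac12$. On its arc $\{y:0\le y_1-y_2\le1,\ y_1+y_2>1\}$, we have $P=\sqrt2+2A$. Parametrize this arc by $t=(y_1+y_2-1)/\sqrt2\le B$. Then

$$|y|^2=A^2+\tfrac12+\sqrt2\,t-\frac{t^2}{2B^2}.\tag{A.2}$$

This function is concave, so one endpoint $y$ of the arc has $|y|\le r$. At the endpoint on the diagonal, $P=P_2(|y|)$. At the other endpoint, $P\le P_1(|y|)$ by the first case. Both $P_1$ and $P_2$ increase on $[c,\infty)$, which proves the first inequality of (A.1).

Over all real $t$, the maximum of (A.2) is $2A^2$, attained at $t=\sqrt2B^2$. So $r^2\le2A^2$, which is the second inequality. If $r\ge\sqrt2$, then $A\ge1$ and $B\ge c$. In that case (A.2) increases for $t\le B$, so $r\le B+c$. This is the third inequality.

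*Two formulas for $\Lambda$.* We have

$$\int_{-T}^T|s+t|\,dt=2T|s|+(T-|s|)_+^2\le T^2+s^2,$$

with equality for $|s|\le T$. Consequently,

$$\Lambda(x)\ge\tfrac12r(1-r)+\tfrac35\big(P(x)-2\sqrt2\big),\quad\text{with equality for }r\le T,\tag{A.3}$$

and

$$\Lambda(x)=\ell+\tfrac35\big(P(x)-2r\big)-U(r),\qquad U(r)=\mathbb E(T-r|\theta_1|)_+^2.\tag{A.4}$$

For $r\ge T=1.33517\ldots$, the function

$$rU(r)=\frac2\pi\int_0^T\frac{(T-s)^2}{\sqrt{1-s^2/r^2}}\,ds$$

decreases from $(\frac32-\frac4\pi)T^3$ to $\frac2{3\pi}T^3$. Hence

$$0.505/r\le U(r)\le0.54/r\qquad\text{for }r\ge T.\tag{A.5}$$

With $p=r-c$, we also have

$$P_1(r)-2r=\frac2{\sqrt{r^2+1}+r},\qquad P_2(r)-2r=\frac2{2\sqrt{p^2+1/2}+2p}.\tag{A.6}$$

Now (A.1) and (A.4)–(A.6) show that $\Lambda(x)\to\ell$ as $r\to\infty$.

*Positivity.* For $r\le1$, both terms in (A.3) are nonnegative. They vanish simultaneously exactly at $0,\pm e_1,\pm e_2$. For $1<r\le1.6$, (A.1) and (A.3) give

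$$\Lambda(x)\ge(r-1)\Big(\frac{3\sqrt2}5-\frac r2\Big)>0.$$

For $r\ge1.6$, we have $p\ge7/8$ and hence $\sqrt{p^2+1/2}\le p+1/4$. Therefore (A.1) and (A.4)–(A.6) give

$$\Lambda(x)\ge0.085+\frac{0.3}{r-0.58}-\frac{0.54}r=\frac{0.085r^2-0.2893r+0.3132}{r(r-0.58)}.$$

The numerator has negative discriminant, so it is positive.

*The upper bound.* Let $|x|_1\ge1$, so that $r\ge c$. First assume $r\le T$. By concavity of the square root, $P_1-2\sqrt2\le(r^2-1)/\sqrt2$ and $P_2-2\sqrt2\le\sqrt2p^2$. By (A.1) and (A.3), $\Lambda(x)$ is at most the larger of

$$(r-1)\Big(\frac{3(r+1)}{5\sqrt2}-\frac r2\Big)\qquad\text{and}\qquad\frac{r(1-r)}2+\frac{3\sqrt2}5(r-c)^2.$$

The first expression is nonpositive on $[c,1]$ and at most $0.336\cdot0.349<0.118$ on $[1,T]$. The second is convex in $r$, and its values at $c$ and $T$ are below $0.104$ and $0.112$, respectively.

Finally, let $r\ge T$. At $r=T$, the second denominator in (A.6) exceeds $3.14$ and the first is below $3.01$. The second has derivative at least $2$, and the first has derivative at most $2$. Thus $P_2\le P_1$ on $[T,\infty)$.

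The inequality of arithmetic and geometric means gives

$$0.06r+\frac{0.42^2}{r^2}\ge3\,(0.03^2\cdot0.42^2)^{1/3}>0.16.$$

Squaring now shows that $\sqrt{r^2+1}\le r+0.03+0.42/r$. By (A.1), (A.4), and (A.5),

$$\Lambda(x)\le\ell+\frac65\Big(0.03+\frac{0.42}r\Big)-\frac{0.505}r\le\ell+0.036<0.122.\qquad∎$$
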